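# Tensor Methods for Discordant Index Models under Arbitrary Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discordant index model, $k$ single index models share a covariate in $\mathbb R^d$, and the response is a function $h$ of the unordered set of their outputs. The original tensor estimators require $h$ to be additive in mean. We remove this requirement. For random indices and any polynomial overcompleteness $k=d^\alpha$, we give a polynomial-time estimator that knows neither $h$ nor the link and needs no initialization. It recovers all but a vanishing fraction of the indices whenever the response depends non-negligibly on a power sum of the projections of order above $2\alpha$. This dependence may be purely interactive, so that the response is independent of every single latent model. For fixed continuous functions of linear statistics we obtain a dichotomy: either the estimator succeeds, or the response is a function of the power sums of order below $2\alpha$, from which low-degree polynomials cannot estimate the indices. At the critical order, low-degree lower bounds match both terms of our sample size. One of them holds even when the whole unordered set is observed with a vanishing fraction of spurious entries.

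## 1 Introduction

When records from many sources are pooled, the link between a response and its source is often lost. Balasubramanian, Fan and Yang (2018) modelled this by an unordered set of latent single index responses, of which only a summary is seen:
$$
\mathcal Z=\{f(\langle\beta_j,X\rangle,\epsilon_j)\}_{j\in[k]},\qquad Y=h(\mathcal Z).
$$
The goal is to estimate $\beta_1,\dots,\beta_k\in\mathbb R^d$ without knowing the link, in the overcomplete regime $k>d$. They assume that $\mathbb E(Y\mid X)$ is a sum of $k$ ridge functions, as it is for averages and mixtures. A moment tensor then has rank at most $k$, and power iteration from a good starting point decomposes it.

Many natural summaries are not additive. A panel may report its majority vote, its margin, a quantile, or whether any member raised an alarm. The regression function then couples all $k$ projections. Its moment tensors need not have rank $k$, and since $k>d$ there is no low-dimensional subspace to find. We ask which aggregation rules allow efficient recovery, and from how many samples.

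The answer rests on a consequence of discordance itself. Because $\mathcal Z$ is unordered, the moment tensors are close to linear combinations of products of the power sums $P_m=\sum_j\beta_j^{\otimes m}$. A product of two or more factors has a rank-one flattening, whereas a single power sum is spread out in every flattening. A convex program can tell the two apart without knowing $h$.

**Contributions:** Let $k=\lfloor d^\alpha\rfloor$, and let $\ell=\lfloor2\alpha\rfloor+1$ be the *critical order*.

1. Suppose the response correlates with a degree-$q$ interaction that contains a power sum of order $a\ge\ell$. Then about $\max(d^{q/2},kd^{a/2})$ samples suffice for recovery in polynomial time (Theorem 3.3).
2. For $a=\ell$, both terms are matched by low-degree lower bounds (Theorems 3.4 and 3.5). In particular, overcomplete correspondence retrieval with a few spurious entries has low-degree threshold $kd^{\ell/2}$.
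3. For fixed continuous functions of linear statistics, the only obstruction to recovery is that the response is a function of the first $\ell-1$ power sums (Theorem 3.7).

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The monic Hermite polynomials are $\mathrm{He}_m$. A *cut* of a tensor is a nonempty proper subset $A$ of its modes, and $\|S\|_A$ is the operator norm of the flattening of $S$ with row modes $A$. Limits are taken as $d\to\infty$, and "whp" means with probability tending to one. Constants may depend on all fixed parameters. Given the parameter $\eta>0$ of §2.1, $x\lesssim y$ means that $x\le d^{C\eta}y$ for large $d$, where this $C$ depends only on $q$. The model and estimator are in §2, the results in §3, and the proofs in §A.

## 2 Model Definition and Estimation

**Definition 2.1 (Discordant index model).** Fix $\alpha>1$ and let $k=\lfloor d^\alpha\rfloor$. The rows $\beta_1,\dots,\beta_k$ of $B$ are drawn once, independently from $N(0,I_d/d)$. Given $B$, we observe $n$ independent copies of $(X,Y)$. Here $X$ is uniform on the sphere of radius $\sqrt d$, and the law of $Y$ given $(B,X)$ depends only on the unordered entries of $z=BX$.

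This covers every link $f$, all exchangeable noise, and every deterministic or random $h$. All of them may vary with $d$. It also covers Gaussian covariates: rescale $X$ to the sphere and regard its length as part of the noise. Unconditionally $z\sim N(0,I_k)$, and $H(z)=\mathbb E(Y\mid z)$ is a symmetric function.

**Definition 2.2 (Pattern coefficients).** A *pattern* is a tuple $\lambda=(\lambda_1,\dots,\lambda_r)$ of positive integers. Its degree is $|\lambda|=\sum_i\lambda_i$, and its coefficient is
$$
c_\lambda=k^{r/2}\,\mathbb E\Big[Y\prod_{i=1}^r\mathrm{He}_{\lambda_i}(z_i)\Big].
$$
For a set partition $\pi$, we write $c_\pi$ for the coefficient of its tuple of block sizes.

For bounded $Y$, Bessel's inequality gives $c_\lambda=O(1)$. The function $H$ is additive exactly when all coefficients with $r\ge2$ vanish.

### 2.1 Moment Tensors

Fix integers $q\ge a>2\alpha$ and a constant $\varepsilon>0$. Put
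$$
\delta=\min\{\varepsilon,\ a/2-\alpha,\ 1/2\},\qquad\zeta=d^{-\delta/4},\qquad t=1+\lceil80(\alpha+1)/\delta\rceil .
$$
We take $\eta>0$ so small that every quantity below which is $\lesssim d^{-\delta/2}$ is $o(\zeta)$.

Split the coordinates into blocks $I_1,\dots,I_q$ of sizes $d_1,\dots,d_q$, with $d_e=\lfloor d^{1-\eta}\rfloor$ for $e\ge2$. Thus $I_1$ holds almost all coordinates. Let $X_e$ be the restriction of $X$ to $I_e$, multiplied by $\sqrt{d/d_e}$. Let $v_{j,e}$ be the restriction of $\beta_j$ to $I_e$, scaled to unit length. For $A\subseteq[q]$ and a partition $\pi$, define
$$
X_A=\bigotimes_{e\in A}X_e,\qquad v_{j,A}=\bigotimes_{e\in A}v_{j,e},\qquad p_A=\frac1{\sqrt k}\sum_jv_{j,A},\qquad p_\pi=\bigotimes_{A\in\pi}p_A .
$$
Our moment tensor is $T=\mathbb E[YX_{[q]}\mid B]$.

**Lemma 2.3.** Suppose that $|Y|\le1$, that $\tau\ge d^{-O(1)}$, and that $|c_\lambda|\le d^{o(1)}\tau$ for every fixed pattern $\lambda$. Then
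$$
\mathbb E\Big\|T-\sum_\pi c_\pi p_\pi\Big\|_F^2\lesssim\tau^2/d,
$$
where the sum is over the partitions of $[q]$.

This error can be far larger than the contribution $\tau^2/k$ of a single index. The decomposition step must therefore be robust.

### 2.2 The Estimator

The first step extracts order-$a$ tensors, one of which contains $p_{[a]}$. Let $R$ be the number of partitions of $[q]$.

**Algorithm 1 (Extraction).** Split the sample into three equal parts. Let $\hat M_1,\hat M_2,\hat M_3$ be the three empirical versions of $T$, flattened with row modes $[a]$.

- If $2a\ge q$, let $g_i$ be the top $R$ right singular vectors of $\hat K=\hat M_1^\top\hat M_2$. Return $S_i=\hat M_3g_i$.
- If $2a<q$, let $g_i$ be the top $R$ right singular vectors of $\hat K=\hat M_1\hat M_2^\top$. Return $S_i=\hat Kg_i$.

When $a=q$, this returns a single tensor, the empirical moment tensor.

The second step is a semidefinite program in variables $u_e\in\mathbb R^{d_e}$, $e\in[a]$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $6t+2a$ that satisfies
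$$
\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}F^2\ge0,\qquad\tilde{\mathbb E}[(\|u_e\|^2-1)F]=0
$$
whenever the degrees allow. Write $u_A=\bigotimes_{e\in A}u_e$ and $w=u_1^{\otimes t}$.

**Algorithm 2 (Decomposition).**

1. Maximize $\langle S_i,N\rangle$ over $i$ and $\tilde{\mathbb E}$, where $N=\sqrt k\,\tilde{\mathbb E}u_{[a]}$, subject to
$$
\|N\|_F\le2,\qquad\|N\|_A\le d^{-1/4}\ \text{ for every cut }A,\tag{1}
$$
$$
\big\|k\,\tilde{\mathbb E}\,w^{\otimes m}(w^{\otimes m})^\top\big\|\le1+1/d\quad\text{for }m=1,3.\tag{2}
$$
2. Put $\mathcal M(g)=k\,\tilde{\mathbb E}[\langle g,w\otimes w\rangle ww^\top]$. Repeat the following $d^C$ times, for a large constant $C$. Draw a standard Gaussian $g$ and find the top eigenvector $y$ of $\mathcal M(g)$. Reshape the top eigenvector of $\mathcal M(y\otimes y)$ into a matrix with $d_1$ rows. Record its top left singular vector $\hat v$ if $k\,\tilde{\mathbb E}\langle\hat v,u_1\rangle^{2t}\ge1-\zeta^{1/5}$.
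3. Greedily select a maximal set of recorded vectors whose pairwise inner products are at most $\zeta^{1/20}$ in absolute value. Keep the first $k$ if there are more, and pad them with zeros to vectors in $\mathbb R^d$.

Both algorithms run in time polynomial in $n$ and $d$. As usual, we ignore exponentially small numerical errors.

## 3 Main Results

**Assumption 3.1.** We have $|Y|\le1$. There is a fixed pattern $\lambda$ with $a=\lambda_1>2\alpha$ and $q=|\lambda|$ such that $\tau=|c_\lambda|$ satisfies $|c_{\lambda'}|\le d^{o(1)}\tau$ for every fixed pattern $\lambda'$.

The last condition is automatic when $\tau\ge d^{-o(1)}$. It is stated in relative form so as to include weak signals such as mixtures and maxima. A sub-exponential response can be clipped at $\log^2d$ and rescaled, which costs only logarithmic factors.

### 3.1 Recovery

We first state the guarantee for Algorithm 2. Define the norm $\|S\|_{\rm sos}=\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\langle S,u_{[a]}\rangle$. We say that a set of vectors *recovers the indices* if, for some constant $c>0$, all but $kd^{-c}$ of the $\beta_j$ lie within $d^{-c}$ of one of these vectors or its negative.

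**Theorem 3.2 (Robust decomposition).** The following holds whp over $B$. Let
$$
S_i=\sigma_ip_{[a]}+L_i+E_i+\xi_i,\qquad\sigma=\max_i|\sigma_i|>0 .
$$
Suppose that each $L_i$ is a sum of at most $R$ tensors, each of rank one across some cut and of Frobenius norm $\lesssim\sigma$. Suppose also that $\|E_i\|_F\le\zeta\sigma$ and $\|\xi_i\|_{\rm sos}\le\zeta\sigma/\sqrt k$. Then the output of Algorithm 2 recovers the indices whp. The three error terms may depend arbitrarily on $B$.

**Theorem 3.3 (Recovery under arbitrary aggregation).** Let Assumption 3.1 hold, and let $n\le d^{O(1)}$ satisfy
$$
n\ \ge\ \frac{d^{\varepsilon}}{\tau^2}\,\max\big\{d^{q/2},\ k\,d^{a/2}\big\}.\tag{3}
$$
Then Algorithms 1 and 2 run in polynomial time and return at most $k$ unit vectors, which recover the indices whp. Their only inputs besides the sample are $\alpha,q,a$ and $\varepsilon$.

### 3.2 Lower Bounds

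From now on, $2\alpha$ is not an integer, so $(\ell-1)/2<\alpha<\ell/2$.

The indices have no labels, so we state hardness for a symmetric target. The outputs of Algorithm 2 are nearly orthogonal. Hence, for large even $m$, the sum of their $m$-th tensor powers is within $o(\sqrt k)$ of $P_m$ in Frobenius norm. We consider the much weaker task of correlating with a standardized entry of $P_m$,
$$
\Phi_m=\frac{d^{m/2}}{\sqrt k}\sum_j\beta_{j1}\cdots\beta_{jm}.
$$

We give the estimator almost complete access to the latent set. Let $\mathcal Z_i^+$ be the multiset of the $k$ exact values $\langle\beta_j,X^{(i)}\rangle$, together with a Poisson number, of mean $k/\log d$, of independent $N(0,1)$ spurious values.

**Theorem 3.4 (The unordered set).** Fix $m\ge\ell$ and $\varepsilon>0$, and let $0\le n\le kd^{\ell/2-\varepsilon}$. There is $c>0$ such that the following holds whp over the covariates $\mathbf X$. Let $F$ be a polynomial of degree at most $d^c$ in

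- the entries of $P_1,\dots,P_{\ell-1}$, and
- the statistics $\sum_{z\in\mathcal Z_i^+}\psi(z)$, where $i\in[n]$ and $\psi$ is a polynomial of any degree.

The coefficients of $F$ may depend arbitrarily on $\mathbf X$. Then
$$
\big|\mathbb E(F\Phi_m\mid\mathbf X)\big|\le d^{-c}\,\mathbb E(F^2\mid\mathbf X)^{1/2}.
$$

**Theorem 3.5 (The degree of the pattern).** For every pattern $\lambda$, of degree $q$, there is a discordant index model with $Y\in\{\pm1\}$ and $|c_\lambda|\asymp1$ that has the following property. If $n\le d^{q/2-\varepsilon}$, then for some $c>0$, whp over $\mathbf X$, every polynomial $F$ of degree at most $d^c$ in the responses, with coefficients depending on $\mathbf X$, satisfies
$$
\big|\mathbb E(F\mid\mathbf X)-\mathbb E_0(F\mid\mathbf X)\big|\le d^{-c}\,\mathrm{Var}_0(F\mid\mathbf X)^{1/2}.
$$
Under $\mathbb E_0$, the responses are independent uniform signs.

**Remark 3.6.** Consider the response
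$$
Y=\cos\Big(\frac\pi4+k^{-1/2}\sum_{z\in\mathcal Z^+}\sum_{m=1}^q\mathrm{He}_m(z)\Big).
$$
It is computed from the data of Theorem 3.4. By the limit (11) below, it has $|c_\lambda|\asymp1$ for every pattern of degree $q$. Hence, for every pattern with $a=\ell$, each term of (3) is matched by a lower bound.

With known correspondences, $d$ samples determine the indices. Losing the correspondences raises the low-degree threshold to $kd^{\ell/2}$, which exceeds $k^2$. Theorems 3.4 and 3.5 are unconditional statements about polynomials. For general polynomial-time algorithms they are evidence of hardness, not a proof.

### 3.3 A Dichotomy

**Theorem 3.7.** Fix a continuous $\rho:\mathbb R^b\to[-1,1]$, and a function $\phi:\mathbb R\to\mathbb R^b$ that is centered and square integrable under $N(0,1)$. Let
$$
Y=\rho\Big(k^{-1/2}\sum_j\phi(\langle\beta_j,X\rangle)\Big).
$$
Then one of the following holds.

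1. Assumption 3.1 holds with $\tau\asymp1$. The indices are recovered in polynomial time from polynomially many samples.
2. The response is almost surely a function of $\langle P_m,X^{\otimes m}\rangle$, $m<\ell$. Samples of any size can then be simulated from $P_1,\dots,P_{\ell-1}$, to which Theorem 3.4 applies with $n=0$.

**Remark 3.8.** For $\alpha>3/2$ we have $k=o(d^{\ell-2})$. Then $P_{\ell-1}$ almost surely determines the indices up to order and sign (Chiantini, Ottaviani and Vannieuwenhoven, 2017). So the barrier in Theorem 3.4 is computational.

## 4 Examples

In each example, $a$ is a fixed integer above $2\alpha$. Sample sizes are given up to a factor $d^\varepsilon$.

**Sums and mixtures.** Suppose the latent responses are sub-exponential and $\mathbb E[f(z_1,\epsilon_1)\mathrm{He}_a(z_1)]\ne0$. The standardized sum has $|c_{(a)}|\asymp1$, and the uniform mixture has $|c_{(a)}|\asymp k^{-1/2}$. The sample sizes are $kd^{a/2}$ and $k^2d^{a/2}$.

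**Majority vote.** Let $Y=\mathrm{sign}\sum_j\mathrm{sign}(z_j)$. Then $\mathbb E(Y\mid z_1)$ is $\mathrm{sign}(z_1)$ times a factor of order $k^{-1/2}$. So $|c_{(a)}|\asymp1$ for odd $a$, and $kd^{a/2}$ samples suffice.

**Maxima and polytopes.** Let $Y=\mathbf 1\{\max_jz_j\le\theta\}$, where $\mathbb P(z_1>\theta)=1/k$. This is the indicator of a random polytope cut out by $k$ halfspaces. The coefficients factorize, and $|c_\lambda|=k^{-r/2}d^{o(1)}$. So the normals are recovered from $k^2d^{a/2}$ binary labels.

**A response with no additive part.** Suppose only the absolute margin of the vote is reported, and take $Y=\cos(k^{-1/2}\sum_j\mathrm{sign}\,z_j)$. This is independent of each single $z_j$, so $c_{(m)}=0$ for all $m$. However,
$$
\mathbb E[Y\,\mathrm{sign}(z_1z_2)]=-\sin^2(k^{-1/2})\cos^{k-2}(k^{-1/2}).
$$
Hence $|c_{(a,1)}|\asymp1$ for odd $a$, and (3) is again $kd^{a/2}$.

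## 5 Related Work

The model is due to Balasubramanian, Fan and Yang (2018). They allow deterministic incoherent indices, distinct links and sparsity, which we do not. They require additivity and a good initialization. Andoni, Hsu, Shi and Sun (2017) solve correspondence retrieval by lattice reduction when there is no noise, and by moments when the indices are linearly independent.

Other work treats particular aggregation rules. For sums, Oko, Song, Suzuki and Wu (2024) learn up to about $\sqrt d$ ridge functions and prove a correlational query lower bound of the form $kd^{a/2}$. With linear links, polynomial-time algorithms are now known for mixtures (arXiv:2612.50967) and for self-selection (Zhou, 2026). Goel and Panigrahy (2019) recover the lowest layer of networks with high thresholds. The theory of general multi-index models (Damian, Lee and Bruna, 2025; Latourelle-Vigeant and Misiakiewicz, 2026) holds the number of indices fixed. Our contribution is the treatment of an unknown, non-additive $h$ with $k\gg d$. We claim no priority for the additive special case.

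Algorithm 2 builds on sum-of-squares tensor decomposition. The Cauchy–Schwarz certificates are due to Ge and Ma (2015). Rounding by Gaussian contractions under a spectral constraint is due to Ma, Shi and Steurer (2016). Robust recovery of most components appears in Schramm and Steurer (2017) and Hopkins, Schramm and Shi (2019). The bound on the sampling noise follows the approach of Barak and Moitra (2016). Jha, Mazzali and Xu (2026) describe the threshold $k\ll d^{a/2}$ for exact tensors of general order as folklore. We add the constraints (1), which suppress non-additive terms as large as the entire signal.

Wein (2023) proved low-degree hardness of tensor decomposition with hypercube components, one of them enlarged. The case $n=0$ of Theorem 3.4 is a Gaussian, equal-weight counterpart. Our proof uses the dual certificate method of that paper and of Sohn and Wein (2025). Theorem 3.5 adapts the generative exponent argument of Damian, Pillaud-Vivien, Lee and Bruna (2024). The expansion of symmetric statistics in products of linear statistics is classical (Dynkin and Mandelbaum, 1983).

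## 6 Discussion

Overcomplete discordant models can be estimated efficiently without additivity. The symmetry created by losing the correspondences supplies enough structure.

Several questions remain open. Our estimator may miss a vanishing fraction of the indices, and its running time has a large exponent. We do not treat patterns whose coefficients are polynomially smaller than the largest one, or latent models with different links. Finally, (3) uses one pattern at a time. When several are present, learning the power sums in stages may reduce the term $d^{q/2}$.

## A Proofs of Main Results

A nonnegative homogeneous polynomial of $X$ has expectation at most its Gaussian expectation. Gaussian hypercontractivity therefore gives, for every deterministic matrix $\Gamma$ and fixed $s$,
$$
\big(\mathbb E\|\Gamma^\top X_A\|^s\big)^{1/s}\lesssim\|\Gamma\|_F.\tag{4}
$$

### A.1 Moment Bounds

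*Proof of Lemma 2.3.* Expand $H=\sum_mH_m$ by Hermite degree. Put $W_m=\mathbb EH_m^2$ and $T_m=\mathbb E[H_m(BX)X_{[q]}\mid B]$. A pattern with $r$ parts corresponds to at most $k^r$ multi-indices, so $W_m\lesssim\tau^2$ for each fixed $m\ge1$.

A monomial in $X$ correlates with an entry of $X_{[q]}$ only if it is odd in the $q$ coordinates of that entry and even in all others. Hence $T_m=0$ for $m<q$ and for $m=q+1$.

Let $X'$ be an independent copy of $X$, and let $\varrho=\langle X,X'\rangle/d$. Given $X$ and $X'$, the vectors $BX$ and $BX'$ are standard Gaussian with correlation $\varrho$. So the $T_m$ are orthogonal, and
$$
\mathbb E\|T_m\|_F^2=W_m\,\mathbb E\Big[\varrho^m\prod_e\langle X_e,X'_e\rangle\Big].
$$
By Hölder's inequality, $\mathbb E\big[|\varrho|^m\prod_e|\langle X_e,X_e'\rangle|\big]\lesssim d^{(q-m)/2}$ for fixed $m$. For any constant $m_1$, the terms with $q+2\le m<m_1$ therefore total $\lesssim\tau^2/d$. Since $|\varrho|\le1$ and $\sum W_m\le1$, the later terms total $\lesssim d^{(q-m_1)/2}$. This is at most $\tau^2/d$ if $m_1$ is large.

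Only the top-degree part of $H_q$ contributes to $T_q$. For $J\in[k]^q$, let $\pi(J)$ be the partition of $[q]$ by equal entries. Let $b_{j,e}$ be the restriction of $\sqrt{d/d_e}\,\beta_j$ to $I_e$. Then
$$
T_q=(1+O(1/d))\sum_{J\in[k]^q}k^{-|\pi(J)|/2}c_{\pi(J)}\bigotimes_eb_{j_e,e}.
$$
By sign symmetry, the tensors $\bigotimes_ev_{j_e,e}$ are orthonormal in $L^2$. Their differences from $\bigotimes_eb_{j_e,e}$ are orthogonal, with squared norms $\lesssim1/d$. Finally, $p_\pi$ sums over the tuples with $\pi(J)=\pi$ and over $O(k^{|\pi|-1})$ others. Hence $\mathbb E\|T_q-\sum_\pi c_\pi p_\pi\|_F^2\lesssim\tau^2(1/d+1/k)$. ∎

### A.2 Concentration Results

We use three known results. In each, the dimensions and the number of terms are at most $N\ge2$.

**(T1)** (Tropp, 2015, 2016.) For independent centered matrices $Z_i$,
$$
\mathbb E\Big\|\sum Z_i\Big\|\le C\sqrt{\log N}\max\Big\{\Big\|\sum\mathbb EZ_iZ_i^\top\Big\|,\Big\|\sum\mathbb EZ_i^\top Z_i\Big\|\Big\}^{1/2}+C\log N\,\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}.
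$$
The last term may be dropped for Gaussian and Rademacher series. For independent vectors with $\|x_i\|^2\le L$, with probability at least $1-e^{-y}$,
$$
\Big\|\sum x_ix_i^\top\Big\|\le C\Big\|\sum\mathbb Ex_ix_i^\top\Big\|+CL(\log N+y).
$$

**(T2)** (Decoupling and the iterated Khintchine inequality; Haagerup and Pisier, 1993.) Let $g_i$ be independent standard Gaussian or Rademacher variables, and let $A_{ij}$ be matrices with $A_{ii}=0$. Then $\mathbb E\|\sum g_ig_jA_{ij}\|$ is at most $C\log N$ times the largest of
$$
\Big\|\sum A_{ij}A_{ij}^\top\Big\|^{1/2},\qquad\Big\|\sum A_{ij}^\top A_{ij}\Big\|^{1/2},\qquad\|(A_{ij})_{i,j}\|,\qquad\|(A_{ji})_{i,j}\|.
$$
The last two are norms of block matrices.

**(T3)** (Vershynin, 2012, Theorem 5.62.) Let $x_1,\dots,x_k$ be independent unit vectors in $\mathbb R^N$, $N\ge k$, with $\mathbb Ex_ix_i^\top=I/N$. Their Gram matrix $\Gamma$ satisfies
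$$
\mathbb E\|\Gamma-I\|\le C\Big(\log k\cdot\mathbb E\max_i\sum_{j\ne i}\langle x_i,x_j\rangle^2\Big)^{1/2}.
$$

**Lemma A.1.** The following hold whp for all nonempty $A\subseteq[q]$.

(a) $|\langle v_{i,e},v_{j,e}\rangle|\lesssim d^{-1/2}$ for all $e$ and $i\ne j$.

(b) $\Lambda_A:=\|\sum_jv_{j,A}v_{j,A}^\top\|\lesssim1+k/d^{|A|}$. If $|A|\ge a/2$, then $\Lambda_A\le1+\zeta$.

(c) If a cut $A'$ splits a block of a partition $\pi$ of $A$, then $\|p_\pi\|_{A'}\lesssim d^{-1/2}$.

(d) For partitions $\pi,\pi'$ of $A$, $|\langle p_\pi,p_{\pi'}\rangle-\mathbf 1\{\pi=\pi'\}|\lesssim d^{-1/2}$.

*Proof.* Part (a) is concentration on the sphere, and (b) follows from (T1) and (T3).

The variable $\|p_A\|_F^2$ has mean $1$ and variance $\lesssim1/d$. This gives (d) for $\pi=\pi'$.

The summands of $p_A$ are symmetric, so we may attach independent signs to them. The Rademacher case of (T1) and part (b) give $\|p_A\|_{A'}\lesssim(1/k+1/d)^{1/2}$. A flattening of $p_\pi$ is a Kronecker product of flattenings of its factors, which proves (c).

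If $\pi\ne\pi'$, some block of one partition splits a block of the other. Across that cut, one tensor has rank one and the other satisfies (c). This completes (d). ∎

Write $F\preceq F'$ if $F'-F$ is a sum of squares modulo the constraints $\|u_e\|^2=1$, within the allowed degree. Then $\tilde{\mathbb E}F\le\tilde{\mathbb E}F'$.

Split $[a-1]$ into $A_1$ and $A_2$, with $|A_1|=\lfloor(a-1)/2\rfloor$. Consider a tensor $S=\sum_ix_i\otimes y_i\otimes z_i$ whose factors lie on the modes $A_1$, $A_2$ and $\{a\}$. Put
$$
G=\sum_{i\ne j}\langle z_i,z_j\rangle\,(x_i\otimes y_j)(x_j\otimes y_i)^\top .
$$
The vector $V=\sum_i\langle x_i\otimes y_i,u_{[a-1]}\rangle z_i$ satisfies $\langle S,u_{[a]}\rangle=\langle V,u_a\rangle$. The off-diagonal part of $\|V\|^2$ equals $u_{[a-1]}^\top Gu_{[a-1]}$. Expanding $\|V-\gamma u_a\|^2$ gives, for every $\gamma>0$,
$$
2\gamma\langle S,u_{[a]}\rangle\preceq\gamma^2+\|G\|+\sum_i\|z_i\|^2\langle x_i\otimes y_i,u_{[a-1]}\rangle^2.\tag{5}
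$$
Write $\rho_{j,A}=\langle v_{j,A},u_A\rangle$.

**Lemma A.2.** Whp, $2\sum_j\rho_{j,[a]}\preceq1+\zeta+\sum_j\rho_{j,[a-1]}^2$.

*Proof.* Apply (5) to $\sum_jv_{j,[a]}$ with $\gamma=1$. It suffices to show that $\mathbb E\|G\|\lesssim d^{-\delta/2}$, conditionally on vectors $x_j,y_j$ that satisfy Lemma A.1(b).

By Jensen's inequality, replacing the unit vectors $z_j$ by $N(0,I/d_a)$ vectors costs a constant factor. Apply (T2) to their coordinates, with
$$
A_{(i,l),(j,l')}=d_a^{-1}\mathbf 1\{l=l',\,i\ne j\}\,(x_i\otimes y_j)(x_j\otimes y_i)^\top .
$$
The first two quantities in (T2) are at most $(\Lambda_{A_1}\Lambda_{A_2}/d_a)^{1/2}$. The third is
$$
d_a^{-1}\Big\|\sum_{i\ne j}(e_i\otimes x_i\otimes y_j)(e_j\otimes x_j\otimes y_i)^\top\Big\|\le\Lambda_{A_2}/d_a,
$$
by the inequality $\|\sum_s\mathsf a_s\mathsf b_s^\top\|^2\le\|\sum_s\mathsf a_s\mathsf a_s^\top\|\,\|\sum_s\mathsf b_s\mathsf b_s^\top\|$. Likewise, the fourth is at most $\Lambda_{A_1}/d_a$. For both parities of $a$, Lemma A.1(b) gives $\Lambda_{A_1}\Lambda_{A_2}\lesssim d^{1-\delta}$. ∎

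**Lemma A.3.** Let $d^{a/2}\le n\le d^{O(1)}$. Condition on $B$, and fix a unit tensor $g$ on the modes $[q]\setminus[a]$. Let $\xi$ be the centered average of $n$ copies of $Y\langle g,X_{[q]\setminus[a]}\rangle X_{[a]}$. Then $\mathbb E\|\xi\|_{\rm sos}\lesssim(d^{a/2}/n)^{1/2}$.

*Proof.* Put $x_{i,A}=d^{-|A|/2}X^{(i)}_A$, and let $W_i$ be the scalar weight of the $i$-th summand. By symmetrization, it suffices to bound the norm of
$$
\frac{d^{a/2}}n\sum_i\omega_iW_ix_{i,[a]},
$$
where the $\omega_i$ are independent signs. By (4), (T1) and concentration on the sphere,
$$
|W_i|\lesssim1,\qquad\|x_{i,A}\|\lesssim1,\qquad|\langle x_{i,\{a\}},x_{j,\{a\}}\rangle|\lesssim d^{-1/2}\ \ (i\ne j),\qquad\Big\|\sum_ix_{i,A}x_{i,A}^\top\Big\|\lesssim1+\frac n{d^{|A|}}.
$$
These bounds fail with probability below any fixed power of $1/d$. All quantities are polynomially bounded, so we may condition on them.

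For even $a$, the norm $\|\cdot\|_{\rm sos}$ is at most the norm of a balanced flattening. By (T1), the signed sum then has expected norm $\lesssim(n/d^{a/2})^{1/2}$.

For odd $a$, use (5) with $z_i=\omega_iW_ix_{i,\{a\}}$. The diagonal sum is $\lesssim1+n/d^{a-1}$. Apply (T2) to the signs. As in Lemma A.2, its four quantities are $\lesssim d^{-1/2}(1+n/d^{(a-1)/2})$. Optimizing $\gamma$ again gives $(n/d^{a/2})^{1/2}$. ∎

### A.3 Proof of Theorem 3.2

Work on the events of Lemmas A.1 and A.2. Write $p=p_{[a]}$, $v_j=v_{j,1}$ and $w_j=v_j^{\otimes t}$. The choice of $t$ gives $k\zeta^{(t-1)/20}\le1/d$. Hence, for every $m\ge t-1$, the Gram matrix of the $v_j^{\otimes m}$ is within $1/d$ of the identity.

**Step 1: the program ignores the errors.** The uniform distribution on the $k$ points $(v_{j,1},\dots,v_{j,a})$ is feasible, and it has $N=p$. For every feasible point,
$$
|\langle L_i,N\rangle|\lesssim\sigma d^{-1/4},\qquad|\langle E_i,N\rangle|\le2\zeta\sigma,\qquad|\langle\xi_i,N\rangle|\le\zeta\sigma .
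$$
Changing the sign of $u_a$ preserves feasibility and does not affect the rounding. So the optimal value is at least $(1-O(\zeta))\sigma$, and we may assume that the maximizer satisfies
$$
\tilde{\mathbb E}\sum_j\rho_{j,[a]}=\langle p,N\rangle\ge1-O(\zeta).
$$
Lemma A.2 now gives $\tilde{\mathbb E}\sum_j\rho_{j,[a-1]}^2\ge1-O(\zeta)$.

**Step 2: higher powers.** Put $r_j=\rho_{j,1}^2$. We find squares $Q_j\preceq1$ such that
$$
\sum_jQ_j\preceq1+\zeta,\qquad\tilde{\mathbb E}\sum_jQ_jr_j\ge1-O(\zeta).\tag{6}
$$
For $a\ge4$, take $Q_j=\rho^2_{j,\{2,\dots,a-1\}}$. Since $a-2\ge a/2$, Lemma A.1(b) gives the first bound, and Step 1 gives the second.

For $a=3$, take $Q_j=\rho_{j,1}^2\rho_{j,2}^2$, which satisfies the first bound. We have $\sum_jQ_j=\langle V,u_2\rangle$ with $V=\sum_jr_j\rho_{j,2}v_{j,2}$. Hence
$$
2\sum_jQ_j\preceq1+\sum_jQ_jr_j+\sum_{i\ne j}\langle v_{i,2},v_{j,2}\rangle(\rho_{i,1}\rho_{i,2}\rho_{j,1})(\rho_{j,1}\rho_{j,2}\rho_{i,1}).
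$$
The last sum is $\preceq\max_{i\ne j}|\langle v_{i,2},v_{j,2}\rangle|\sum_iQ_i\sum_jr_j$. By Lemma A.1, its pseudo-expectation is $\lesssim k/d^{3/2}\le d^{-\delta}$. This proves (6).

Since $0\preceq r_j\preceq1$, we have $1-r_j^m\preceq m(1-r_j)$. So, for $m\le2t$,
$$
\tilde{\mathbb E}\sum_jr_j^m\ \ge\ \tilde{\mathbb E}\sum_jQ_j-m\,\tilde{\mathbb E}\sum_jQ_j(1-r_j)\ \ge\ 1-O(\zeta).\tag{7}
$$

**Step 3: most indices are recorded.** By (2), $k\,\tilde{\mathbb E}\langle w_j,w\rangle^4\le1+1/d$. By (7), the average of these numbers is at least $1-O(\zeta)$. So all but $O(\sqrt\zeta\,k)$ of them are at least $1-\sqrt\zeta$. Call these indices *good*, and fix a good $j$.

The matrix $\mathcal M(w_j\otimes w_j)$ is positive semidefinite. Its trace is at most $1+1/d$, and its quadratic form at $w_j$ is at least $1-\sqrt\zeta$. It is therefore within $O(\zeta^{1/4})$ of $w_jw_j^\top$, and its quadratic form on unit vectors orthogonal to $w_j$ is $O(\sqrt\zeta)$.

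For unit $x$, Cauchy–Schwarz for $\tilde{\mathbb E}$ and (2) give $\|k\,\tilde{\mathbb E}[\langle x,w\rangle w^{\otimes3}]\|\le2$. So the Gaussian series $\mathcal M(g)$ has matrix variance at most $4$. Write $g=g_0\,w_j\otimes w_j+g'$, with $g'$ orthogonal to $w_j\otimes w_j$. By (T1), $\|\mathcal M(g')\|\le C_0\sqrt{\log d}$ with probability at least $1/2$. Independently, $g_0\ge100C_0\sqrt{\log d}$ with probability $d^{-O(1)}$. When both events occur, $\langle y,w_j\rangle^2\ge0.99$.

The matrix $\mathcal M(y\otimes y)$ is then positive semidefinite with trace at most $1+1/d$. Its quadratic form at $w_j$ is $y^\top\mathcal M(w_j\otimes w_j)y\ge0.98$. For unit $x\perp w_j$,
$$
\big(x^\top\mathcal M(y\otimes y)w_j\big)^2\le k\,\tilde{\mathbb E}\langle y,w\rangle^4\cdot x^\top\mathcal M(w_j\otimes w_j)x=O(\sqrt\zeta).
$$
Its top eigenvector is thus within $O(\zeta^{1/4})$ of $\pm w_j$. The resulting $\hat v$ is within $O(\zeta^{1/4})$ of $\pm v_j$, and it passes the recording test. With $d^C$ trials, this happens whp for every good $j$.

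**Step 4: selection.** Let $\Sigma=k\,\tilde{\mathbb E}ww^\top$ and $\Sigma^*=\sum_jw_jw_j^\top$. Both are positive semidefinite, with trace $k$ and norm at most $1+1/d$. So (7) gives $\|\Sigma-\Sigma^*\|_F^2=O(\zeta k)$.

For a selected $\hat v$, put $\hat w=\hat v^{\otimes t}$. Any $2k$ of these vectors have a Gram matrix within $2/d$ of the identity. Since $\hat w^\top\Sigma\hat w\ge1-\zeta^{1/5}$ and $\operatorname{tr}\Sigma=k$, at most $(1+2\zeta^{1/5})k$ vectors are selected.

Call a selected $\hat v$ *false* if $\hat w^\top\Sigma^*\hat w<1-2\zeta^{1/5}$. The matrices $\hat w\hat w^\top$ are nearly orthonormal, so Bessel's inequality allows only $O(\zeta^{3/5}k)$ false vectors. If $\hat v$ is not false, then $\sum_j\langle\hat v,v_j\rangle^{2t-2}\le1+1/d$ forces
$$
\max_j\langle\hat v,v_j\rangle^2\ge1-3\zeta^{1/5}.
$$
Such a vector is within $O(\zeta^{1/10})$ of some $\pm v_i$.

By maximality, each good $j$ has a selected $\hat v$ with $|\langle\hat v,v_j\rangle|\ge\zeta^{1/20}/2$. If $\hat v$ is not false, Lemma A.1(a) forces $i=j$. Suppose instead that one false vector serves $m$ indices. Then $m\zeta^{1/10}/4\le1+md^{-1/3}$, so $m=O(\zeta^{-1/10})$.

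Thus false vectors cost $O(\sqrt\zeta\,k)$ indices, and keeping only $k$ vectors costs at most $2\zeta^{1/5}k$ more. Finally, whp every padded $v_j$ is within $O(d^{-\eta/2})$ of $\beta_j$. ∎

### A.4 Proof of Theorem 3.3

Condition (3) and $n\le d^{O(1)}$ give $\tau\ge d^{-O(1)}$, so Lemma 2.3 applies. Let $M$ be the flattening of $T$ with row modes $[a]$, and put
$$
M_0=\sum_{\pi,\pi'}c_{\pi\cup\pi'}\,p_\pi p_{\pi'}^\top ,
$$
where $\pi$ partitions $[a]$ and $\pi'$ partitions $[q]\setminus[a]$. This matrix has rank at most $R$. Lemmas 2.3 and A.1 give, whp,
$$
\|M_0\|\lesssim\tau,\qquad\|M-M_0\|\lesssim\tau d^{-1/2},\qquad\|M_0^\top p\|\ge\tau/2,\tag{8}
$$
where $p=p_{[a]}$. For the last bound, test against $p_{\pi'}$, with $\pi'$ of block sizes $\lambda_2,\dots,\lambda_r$.

To bound $\hat K$, transpose if necessary so that $M$ is $n_1\times n_2$, with its rows carrying at most $q/2$ modes. Then $n_1\le d^{q/2}\le n$, $n_1\lesssim n_2$ and $n_1n_2\le d^q$. Condition on $B$. For a fixed matrix $\Gamma$, (T1) and (4) give
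$$
\mathbb E\|(\hat M_i-M)\Gamma\|\lesssim\big(\sqrt{n_1}\,\|\Gamma\|+\|\Gamma\|_F\big)/\sqrt n .
$$
Taking $\Gamma=I$ shows that $\|\hat M_2\|\lesssim\tau+\sqrt{n_2/n}$ whp. Next take $\Gamma=\hat M_2^\top$ and $\Gamma=M^\top$, which have rank at most $n_1$. Whp,
$$
\|\hat M_1\hat M_2^\top-MM^\top\|\lesssim\tau\sqrt{n_1/n}+\sqrt{n_1n_2}/n\lesssim\tau^2d^{-\varepsilon/2}.
$$

Return to the original orientation. Let $K_0=M_0^\top M_0$ if $2a\ge q$, and $K_0=M_0M_0^\top$ otherwise. Let $Q$ project onto the span of the $g_i$. Since $K_0$ has rank at most $R$, the last display and (8) give
$$
\|K_0(I-Q)\|\le2\|\hat K-K_0\|\lesssim\tau^2d^{-\delta/2}.\tag{9}
$$

*Case $2a\ge q$.* By (9), $\|M_0(I-Q)\|=o(\tau)$. So (8) gives $|\langle p,M_0g_i\rangle|\ge\tau/(3\sqrt R)$ for some $i$. Write
$$
S_i=M_0g_i+(M-M_0)g_i+(\hat M_3-M)g_i .
$$
The first term is a combination of the $p_\pi$ with coefficients $\lesssim\tau$. Every $p_\pi$ other than $p$ has rank one across a cut. By Lemma A.1(d), the coefficient of $p$ is $\langle p,M_0g_i\rangle+o(\tau)$. The second term has norm $\lesssim\tau d^{-1/2}$. The third part of the sample is independent of the $g_i$ given $B$. So Lemma A.3 and (3) bound the $\|\cdot\|_{\rm sos}$ norm of the third term by $\lesssim\tau d^{-\varepsilon/2}/\sqrt k$ whp. Theorem 3.2 applies with $\sigma\ge\tau/(4\sqrt R)$.

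*Case $2a<q$.* By (8), $\|K_0p\|\ge\tau^2/5$. So (9) gives $|\langle p,K_0g_i\rangle|\ge\tau^2/(6\sqrt R)$ for some $i$. Each $K_0g_i$ is a combination of the $p_\pi$ with coefficients $\lesssim\tau^2$, and $\|S_i-K_0g_i\|\lesssim\tau^2d^{-\delta/2}$. Theorem 3.2 applies with $\sigma\ge\tau^2/(7\sqrt R)$ and $\xi_i=0$. ∎

### A.5 Proof of Theorem 3.4

Notation in this subsection is local. Put
$$
b_j=\sqrt d\,\beta_j,\qquad x_i=X^{(i)}/\sqrt d,\qquad\kappa=k/\log d,\qquad\varphi(b)=\prod_{l\le m}\langle b,e_l\rangle .
$$
Let $h_l=\mathrm{He}_l/\sqrt{l!}$, and let $D=\lfloor d^c\rfloor$ be the degree bound. Let $\Pi$ be the orthogonal projection onto polynomials of degree below $\ell$ in $b\sim N(0,I_d)$.

Condition on the covariates. Whp, all inner products between distinct members of $e_1,\dots,e_m,x_1,\dots,x_n$ are at most $\log d/\sqrt d$ in absolute value. We use no other property of the design.

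**Step 1: a dual certificate.** Introduce formal variables $\theta_{i,l}$, $0\le l\le\bar l$, and set $\theta_i(z)=\kappa^{-1/2}\sum_l\theta_{i,l}h_l(z)$. Let $\chi(b)$ be a polynomial of degree below $\ell$ whose coefficients are further formal variables. Consider
$$
\mathcal G=\exp\Big(\sum_j\chi(b_j)\Big)\prod_i\prod_{z\in\mathcal Z_i^+}(1+\theta_i(z)).
$$
For $\bar l$ large enough, $F$ is a linear combination of the coefficients of $\mathcal G$ of total degree at most $D$. Our bounds will not depend on $\bar l$.

Factor $\mathcal G=\mathcal G_0\prod_j\Psi(b_j)$, where $\mathcal G_0$ comes from the spurious values and
$$
\Psi(b)=e^{\chi(b)}\prod_i\big(1+\theta_i(\langle b,x_i\rangle)\big).
$$
Put $\nu=\Psi/\mathbb E\Psi$ and $w=\Pi\nu-1$. We identify $w$ with its coordinates in an orthonormal basis $(\psi_s)$ of the nonconstant Hermite polynomials of degree below $\ell$.

Define random variables $U_\gamma$ by $\mathcal G_0/\mathbb E\mathcal G_0=\sum_\gamma U_\gamma\theta^\gamma/\gamma!$. The Poisson generating functional gives
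$$
\mathbb E[\mathcal G_0(\theta)\mathcal G_0(\theta')]=\mathbb E\mathcal G_0(\theta)\,\mathbb E\mathcal G_0(\theta')\,e^{\langle\theta,\theta'\rangle}.
$$
So the $U_\gamma$ are orthogonal, $\mathbb EU_\gamma^2=\gamma!$, and $\mathbb E[U_\gamma\mathcal G_0]=\theta^\gamma\,\mathbb E\mathcal G_0$.

For a monomial $w^{\gamma'}=w_{s_1}\cdots w_{s_r}$ with $r\le D$, let $V_{\gamma'}$ be the average of $\prod_l\psi_{s_l}(b_{j_l})$ over distinct $j_1,\dots,j_r$. These variables are orthogonal, and
$$
\mathbb EV_{\gamma'}^2\le\gamma'!\,(2/k)^r,\qquad\mathbb E\Big[V_{\gamma'}\prod_j\Psi(b_j)\Big]=w^{\gamma'}(\mathbb E\Psi)^k .
$$
Also, $\mathbb E[\Phi_m\mathcal G]=\sqrt k\,\mathbb E[\varphi\nu]\,\mathbb E\mathcal G$.

Suppose a polynomial $J(\theta,W)$ of degree at most $D$ satisfies $J(\theta,w)=\mathbb E[\varphi\nu]$ through total degree $D$. Then $\sqrt k\sum J_{\gamma\gamma'}U_\gamma V_{\gamma'}$ has the same inner product with $F$ as $\Phi_m$ does. Hence
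$$
|\mathbb EF\Phi_m|\le\sqrt k\,\|J\|_*\,(\mathbb EF^2)^{1/2},\qquad\|J\|_*^2=\sum J_{\gamma\gamma'}^2\,\gamma!\,\gamma'!\,(2/k)^{|\gamma'|}.\tag{10}
$$

**Step 2: construction of $J$.** Let $\bar\theta_i$ be the part of $\theta_i$ of Hermite degree below $\ell$. Define
$$
r_i=(1+\theta_i)\exp\big(-\bar\theta_i+\tfrac12\mathbb E\bar\theta_i^2\big)-1=\sum_{s\ge1,\ l\ge0}r_{i,s,l}\,h_l ,
$$
where $r_{i,s,l}$ is homogeneous of *order* $s$ in the variables of sample $i$. Direct expansion shows that $r_{i,1,l}=0$ for $l<\ell$, and that $r_{i,2,0}=0$.

Each term of $r_{i,s,l}$ has at most one Hermite factor of degree $\ell$ or more, and that degree is at most $l+\ell s$. Multiplying a polynomial of degree at most $N$ by $h_{l'}$, $l'<\ell$, increases the absolute sum of its Hermite coefficients by a factor at most $C(N+1)^{\ell/2}$. So for $s\le D$, the coefficients of $r_{i,s,l}$ have absolute sum at most
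$$
\big(C(l+D)^C\kappa^{-1/2}\big)^s\le e^{Cl}\big(D^{C'}\kappa^{-1/2}\big)^s .
$$

Now $\nu=e^\Theta\mathcal R$, where $\mathcal R=\prod_i(1+r_i(\langle b,x_i\rangle))$ and $\Theta$ has degree below $\ell$ in $b$. Since $\Pi\nu=1+w$,
$$
\Theta=w-\Pi\big(e^\Theta\mathcal R-1-\Theta\big).
$$
Replace $w$ by free variables $W$. This recursion determines a unique formal series $\Theta(\theta,W)$ without constant term. Let $J$ be $\mathbb E[\varphi\,e^{\Theta(\theta,W)}\mathcal R]$, truncated at degree $D$. It has the property required in Step 1.

**Step 3: diagrams.** Iterating the recursion expands $J$ over rooted plane trees, with coefficients at most one in absolute value. Each leaf is a copy of $W$ or a *sample leaf* $r_i$. Sample leaves with the same parent carry distinct indices. A non-root internal node multiplies its children and applies $\Pi$. It has either at least two children, or one child that is a sample leaf. The root multiplies its children by $\varphi$ and takes the expectation.

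Assign a Hermite degree to every leaf and an order to every sample leaf. Partition the sample leaves into *groups* with equal index. Let $n_W$ be the number of $W$-leaves, and let $r\in[1,D]$ be $n_W$ plus the sum of the orders. A leaf of Hermite degree $l$ has $l$ *legs*, and $\varphi$ counts as a leaf with $m$ legs. Let $L$ be the total number of legs.

By the Hermite product formula, the tree's value is a sum over perfect matchings of the legs. No pair lies within one leaf, and at most $\ell-1$ pairs leave the subtree of any non-root internal node. There are at most $\sqrt{L!}$ matchings. After division by the normalizations $\prod\sqrt{l!}$, this count is at most $C(r+1)^{L/2}$. For given $(r,L)$, the other choices number at most $D^{C(L+r)}$.

For a group $g$, let $s_g$ be its total order, and let $e_g$ be the number of its legs matched outside the group. Two leaves of one group have different parents. One of these parents is not an ancestor of the other, so its subtree contains only one of the two leaves. This has two consequences.

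(i) Every pair matched within a group leaves the subtree of a non-root internal node. There are at most $2r$ such nodes, so
$$
L+r\le C\Big(n_W+\sum_g(s_g+e_g)\Big).
$$

(ii) If $s_g=2$, then $e_g\ge1$. For one leaf of order two, this holds because $r_{i,2,0}=0$. For two leaves of order one, each has at least $\ell$ legs, and at most $\ell-1$ pairs can join them.

In addition, $s_g=1$ implies $e_g\ge\ell$. So in all cases
$$
y_g:=(s_g-1)(\ell-1)+e_g-\ell\ge0,\qquad s_g+e_g\le y_g+\ell+1 .
$$

**Step 4: summation.** Fix a matching and the sample indices, and view the result as a multilinear form in the $W$-leaves. Its squared Frobenius norm is a product over the pairs of the matching:

- a pair of two $W$-legs contributes $d$;
- a pair with one $W$-leg, or a pair within a group, contributes $1$;
- any other pair contributes at most $\log^2d/d$.

Up to logarithms, each $W$-leg thus costs $d^{1/2}$. Each leg of $\varphi$, and each leg matched outside its group, costs $d^{-1/2}$.

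Terms with different sets of sample indices are orthogonal for $\|\cdot\|_*$, and each set arises at most $r!$ times. After summing over the indices, the squared norm of the diagram is at most
$$
(D\log d)^{C(L+r)}\;d^{-m/2}\,\Big(\frac{d^{(\ell-1)/2}}k\Big)^{n_W}\prod_g n\,\kappa^{-s_g}d^{-e_g/2}.
$$
Since $\alpha>(\ell-1)/2$, the base $d^{(\ell-1)/2}/k$ is at most a fixed negative power of $d$, and $\kappa\ge d^{(\ell-1)/2}$. The bound on $n$ then gives
$$
n\,\kappa^{-s_g}d^{-e_g/2}\le d^{-\varepsilon/2-y_g/2}.
$$
By (i), there is $c_1>0$, independent of $D$, such that
$$
\|J\|_*\le d^{-m/4}\sum_{r\ge1,\ L\ge0}\big((D\log d)^Cd^{-c_1}\big)^{L+r}.
$$
For small enough $c$, this is at most $d^{-m/4-c}$. Since $k\le d^{m/2}$, (10) finishes the proof. ∎

### A.6 Proof of Theorem 3.5

Let
$$
\Omega_\lambda=k^{-r/2}\sum_{j_1,\dots,j_r\ \text{distinct}}\ \prod_{i=1}^r\mathrm{He}_{\lambda_i}(z_{j_i}).
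$$
Then $\mathbb E\Omega_\lambda^2\asymp1$, and symmetry gives $\mathbb E[Y\Omega_\lambda]=(1+o(1))c_\lambda$.

The Gaussian $L^1$ and $L^2$ norms are equivalent on polynomials of degree $q$, uniformly in the dimension. So the $L^1$ distance from $\Omega_\lambda$ to the polynomials of degree below $q$ is bounded away from zero. By the Hahn–Banach theorem, there is $H$ with $|H|\le1$ that is orthogonal to these polynomials and has $\mathbb E[H\Omega_\lambda]\asymp1$. Average $H$ over permutations of its arguments, and let $Y=\pm1$ have conditional mean $H(z)$.

Whp, $|\langle X^{(i)},X^{(i')}\rangle|/d\le\mu:=\log d/\sqrt d$ for all $i\ne i'$. Take $s\le D=\lfloor d^c\rfloor$ distinct samples, and Hermite components of $H$ of degrees $l_1,\dots,l_s\ge q$ with sum $L$. The expectation of their product over $B$ is a sum over at most $\sqrt{L!}$ matchings. A contraction of tensors with no self-pairs is bounded by the product of their Frobenius norms, so each matching contributes at most $\mu^{L/2}/\prod_i\sqrt{l_i!}$. The expectation is therefore at most $(s\mu)^{L/2}$ in absolute value.

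Summing over the degrees gives
$$
\Big|\mathbb E\Big(\prod_{i\in S}Y^{(i)}\ \Big|\ \mathbf X\Big)\Big|\le\big(2(D\mu)^{q/2}\big)^{|S|},\qquad|S|\le D .
$$
The expansion is justified by approximating $H$ in $L^{2D}$ by polynomials with no components of degree below $q$. The products of responses are orthonormal under $\mathbb E_0$. By Cauchy–Schwarz,
$$
\frac{|\mathbb E(F\mid\mathbf X)-\mathbb E_0(F\mid\mathbf X)|^2}{\mathrm{Var}_0(F\mid\mathbf X)}\le\sum_{s\ge1}\big(4n(D\mu)^q\big)^s\le d^{-2c}
$$
for small enough $c$. ∎

### A.7 Proof of Theorem 3.7

Write $\phi=\sum_{m\ge1}\phi_m\mathrm{He}_m$ with $\phi_m\in\mathbb R^b$, and let $G_m\sim N(0,m!)$ be independent. By the limit theorem for degenerate U-statistics (Dynkin and Mandelbaum, 1983), the pair $(k^{-1/2}\sum_j\phi(z_j),\ \Omega_\lambda)$ converges in law to $\sum_m\phi_mG_m$ together with the Wick product $:\!G_{\lambda_1}\cdots G_{\lambda_r}\!:$. The function $\rho$ is bounded and continuous, and $\Omega_\lambda$ is bounded in $L^2$. Hence
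$$
c_\lambda\longrightarrow\mathbb E\Big[\rho\Big(\sum_m\phi_mG_m\Big):\!G_{\lambda_1}\cdots G_{\lambda_r}\!:\Big].\tag{11}
$$
If this limit is nonzero for some pattern with $\lambda_1\ge\ell$, the first alternative follows from Theorem 3.3.

Otherwise, completeness of the Wick products shows that $\rho(\sum_m\phi_mG_m)$ is almost surely a function of $G_1,\dots,G_{\ell-1}$. The independent vectors $\sum_{m<\ell}\phi_mG_m$ and $\sum_{m\ge\ell}\phi_mG_m$ have supports
$$
V_-=\mathrm{span}\{\phi_m:m<\ell\},\qquad V_+=\mathrm{span}\{\phi_m:m\ge\ell\}.
$$
By continuity, $\rho(x+y)=\rho(x)$ for all $x\in V_-$ and $y\in V_+$. The function $\sum_{m\ge\ell}\phi_m\mathrm{He}_m$ takes values in $V_+$ almost everywhere. So, almost surely,
$$
Y=\rho\Big(k^{-1/2}\sum_{m<\ell}\phi_m\sum_j\mathrm{He}_m(\langle\beta_j,X\rangle)\Big).
$$
This is a function of $\langle P_m,X^{\otimes m}\rangle$, $m<\ell$. ∎
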